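# Dependence that survives temporal aggregation: sharp bounds for CoVaR-based measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Leeuwenkamp (2023) estimate two local dependence measures, $\iota$ and $\delta$, on five-minute returns and argue that their findings extend to lower frequencies. We ask how much dependence is guaranteed to survive when $n$ i.i.d. returns with a known copula and arbitrary margins are added. For comonotonic returns we find the exact lower bound on $\iota$ at every horizon and every pair of levels. It follows from a sharp form of Harris's inequality: among increasing symmetric events of given probabilities, an event about the sample maximum and one about the sample minimum are the least correlated. The sharp bound for Kendall's tau is $1/(2n-1)$, while $\delta$ has no positive bound. For positively quadrant dependent copulas we prove that a natural dependence index falls by at most a factor $n$. Under a mild condition, the worst case of $\iota$ is determined to first order by the four corners of the copula.

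**JEL:** C58, G11. **AMS 2020:** 60E15, 62H05, 62H20, 91G70.

## 1 Introduction

Dependence between assets is often estimated at one frequency and used at another. Intraday returns supply the samples needed to study joint tails, whereas positions are held for hours or days. Hu and Leeuwenkamp (2023) take this route with two measures built from the CoVaR. Their measure $\iota$ depends only on the copula, and their measure $\delta$ also involves one margin. They report that patterns in five-minute returns remain visible in hourly returns.

The copula of a sum, however, depends on the margins of its terms. These margins are exactly what $\iota$ discards. This raises the question we study: if $\iota$ is known at all levels for one period, how small can it be for $n$ periods?

In the dependence literature, Lehmann (1966) shows that positive quadrant dependence survives the addition of independent vectors. This settles only the sign of $\iota$. Hauksson et al. (2001) study the persistence of limiting extremal dependence, which does not give a bound at fixed levels. Schmitz (2004) computes the copula and Kendall's tau of the sample minimum and maximum. Avérous, Genest and Kochar (2005) show that two order statistics become less dependent as their ranks move apart. Their comparison does not cover sums.

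In probability, quantitative versions of the inequality of Harris (1960) have been proved by Talagrand (1996), Kalai, Keller and Mossel (2016), De, Nadimpalli and Servedio (2020), and Chang, Liu and Liu (2026). These bounds involve influences or spectral coefficients of the events. For two symmetric increasing events of one sample, with fixed probabilities, the results of Keller, Mossel and Sen (2012, 2014) combine to give a covariance of order at least $1/n$, with an unspecified constant. We know of no earlier determination of the minimum.

Our main contribution is to determine this minimum exactly, for every $n$ and all probabilities. This answers the question for comonotonic returns. For other positively dependent copulas we give an explicit bound for every $n$ and the sharp constant as $n\to\infty$.

Section 2 states the theory. Section 3 describes the methods and a test case, Section 4 evaluates the bounds, and Section 5 concludes. The proofs of the main results are in the Appendix (Section 7).

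## 2 Theory

### 2.1 Copulas and the dependence measures

Let $(X,Y)$ have continuous margins and copula $C$. Write $I(u,v)=uv$ and $M(u,v)=\min(u,v)$. The pair is positively quadrant dependent (PQD) if $C\ge I$ and comonotonic if $C=M$. We need the measures only in the PQD case.

**Definition 2.1.1** (Hu and Leeuwenkamp, 2023). For $\alpha,\beta\in(0,1)$ let $\omega$ be the largest solution of $C(\alpha,\omega)=\alpha\beta$. With $\operatorname{VaR}_p$ denoting the $p$-quantile, put
$$\iota^L_{\alpha,\beta}(Y\mid X)=\frac{\beta-\omega}{\beta(1-\alpha)},\qquad 
\delta^L_{\alpha,\beta}(Y\mid X)=\frac{\operatorname{VaR}_\omega(Y)-\operatorname{VaR}_\beta(Y)}{\operatorname{VaR}_{\alpha\beta}(Y)-\operatorname{VaR}_\beta(Y)}.$$

Here $\operatorname{VaR}_\omega(Y)$ is the CoVaR. The upper tail measure satisfies $\iota^U_{1-\alpha,1-\beta}(Y\mid X)=\iota^L_{\alpha,\beta}(-Y\mid -X)$, so we treat the lower tail only.

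### 2.2 Temporal aggregation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with copula $C$ and continuous margins.

**Definition 2.2.1.** Let $\mathcal S_n(C)$ be the set of copulas of $(S,T)=(\sum X_i,\sum Y_i)$ as the margins vary. The *floor* $\underline\iota_n(C;\alpha,\beta)$ is the infimum of $\iota^L_{\alpha,\beta}(T\mid S)$ over $\mathcal S_n(C)$.

Our lower bounds hold on a larger set $\mathcal A_n(C)$. It consists of the copulas of continuously distributed $S=F(X_1,\dots,X_n)$ and $T=G(Y_1,\dots,Y_n)$, where $F$ and $G$ are nondecreasing in each argument and symmetric. Throughout, *symmetric* means invariant under permutations of the coordinates.

Let $\mathbf U,\mathbf V\in(0,1)^n$ be the probability transforms of the two samples, and let $|\cdot|$ denote Lebesgue measure. A set is increasing or decreasing if its indicator is nondecreasing or nonincreasing in each coordinate. For $C_n\in\mathcal A_n(C)$,
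$$C_n(u,v)=\mathbb P(\mathbf U\in A,\ \mathbf V\in B)\tag{1}$$
for some symmetric decreasing sets with $|A|=u$ and $|B|=v$. Passing to complements gives increasing events with the same covariance.

We use a standard comparison, which goes back to Lehmann (1966).

**Lemma 2.2.1.** *Let $A,B$ be both increasing or both decreasing. Replacing $C$ by a pointwise smaller copula does not increase $\mathbb P(\mathbf U\in A,\mathbf V\in B)$.*

*Proof.* Replace one pair at a time. Given the other pairs, the event is a lower or an upper quadrant. ∎

For $i,j\in\{0,1\}$ let $C_n^{ij}$ be the copula of an extreme of $\mathbf U$ and an extreme of $\mathbf V$, where $0$ stands for the minimum and $1$ for the maximum.

**Lemma 2.2.2.** *Each $C_n^{ij}$ lies in $\mathcal A_n(C)$ and is a pointwise limit of members of $\mathcal S_n(C)$.*

*Proof.* The first claim is immediate. Let $Z_k=\Phi^{-1}(U_k)$, with $\Phi$ the standard normal distribution function. Then
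$$\max_k Z_k\le\sigma^{-1}\log\sum_ke^{\sigma Z_k}\le\max_k Z_k+\sigma^{-1}\log n .$$
Take $X_k=e^{\sigma Z_k}$ for a maximum and $X_k=-e^{-\sigma Z_k}$ for a minimum, and do the same for $Y_k$. As $\sigma\to\infty$, increasing transforms of the sums converge to the extremes. These have continuous margins, so the copulas converge. ∎

### 2.3 Comonotonic returns

The copula of the maximum and the minimum of one sample is
$$K_n(u,v)=u-\big(u^{1/n}+(1-v)^{1/n}-1\big)_+^n .$$
Define
$$L_n(u,v)=K_n\big(\max(u,v),\min(u,v)\big).$$

**Theorem 2.3.1.** *Let $A,B\subset(0,1)^n$ be symmetric increasing sets. Then*
$$|A\cap B|\ge L_n(|A|,|B|).$$
*For all prescribed measures, equality holds when the set of larger measure is $\{\min_i x_i>s\}$ and the other is $\{\max_i x_i>t\}$.*

**Corollary 2.3.1.** *Every $C_n\in\mathcal A_n(M)$ satisfies $C_n\ge L_n$, and $L_n$ is the pointwise infimum of $\mathcal S_n(M)$. Moreover,*
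$$\underline\iota_n(M;\alpha,\beta)=\frac{\beta-\omega_n}{\beta(1-\alpha)},$$
*where $\omega_n$ is the unique root of $L_n(\alpha,\omega)=\alpha\beta$. For $\beta\le\alpha$,*
$$\omega_n=1-\Big(1-\alpha^{1/n}\big(1-(1-\beta)^{1/n}\big)\Big)^n.\tag{2}$$

The roles of the maximum and the minimum switch across the diagonal $u=v$. A global measure of dependence therefore needs a separate argument.

**Theorem 2.3.2.** *Every member of $\mathcal A_n(M)$ has Kendall's tau at least $1/(2n-1)$. This value is the infimum over $\mathcal S_n(M)$.*

The measure $\delta$ behaves differently.

**Proposition 2.3.1.** *Let $n\ge2$ and $\alpha,\beta\in(0,1)$. For sums of comonotonic returns, the infimum of $\delta^L_{\alpha,\beta}(T\mid S)$ over the margins is $0$.*

### 2.4 Positively dependent returns

**Definition 2.4.1.** For a PQD copula $C$ and $u,v\in(0,1)$ put
$$q_C(u,v)=\frac{C(u,v)-uv}{uv(1-u)(1-v)},\qquad \kappa(C)=\inf q_C\in[0,1].$$

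The Farlie–Gumbel–Morgenstern (FGM) copula with parameter $c$ is the one with $q_C\equiv c$. Thus $\kappa(C)$ is the parameter of the largest FGM copula below $C$.

**Theorem 2.4.1.** *Let $C$ be PQD and $\kappa=\kappa(C)$. Every $C_n\in\mathcal A_n(C)$ satisfies*
$$\kappa(C_n)\ge\kappa/n .$$
*If $C$ is an FGM copula, $\kappa/n$ is the infimum of $\kappa(C_n)$ over $\mathcal S_n(C)$. For every PQD copula,*
$$\underline\iota_n(C;\alpha,\beta)\ge\frac{\kappa(1-\beta)}{n+\kappa}.$$

To obtain the sharp constant at fixed levels, put
$$\phi_0(u)=-(1-u)\log(1-u),\qquad \phi_1(u)=-u\log u .$$

**Theorem 2.4.2.** *Suppose $\kappa(C)>0$ and $q_C$ has a limit $\kappa_{ij}\in(0,\infty]$ at each corner $(i,j)\in\{0,1\}^2$. Let*
$$\Lambda(u,v)=\min_{i,j\in\{0,1\}}\kappa_{ij}\,\phi_i(u)\,\phi_j(v).$$
*If $(u_n,v_n)\to(u,v)\in(0,1)^2$, then*
$$n\Big(\inf_{C_n}C_n(u_n,v_n)-u_nv_n\Big)\to\Lambda(u,v),\tag{3}$$
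*whether the infimum is over $\mathcal S_n(C)$ or $\mathcal A_n(C)$. Consequently,*
$$n\,\underline\iota_n(C;\alpha,\beta)\to\frac{\Lambda(\alpha,\beta)}{\alpha\beta(1-\alpha)}.$$

The bound $C\le M$ gives $\kappa_{01},\kappa_{10}\le1$, so $\Lambda$ is finite.

The hypotheses hold for every copula $C\ne I$ that is concave in each argument. Indeed, $C-I$ is then separately concave and vanishes on the boundary. Hence $q_C\ge\max(C-I)>0$. Also $(C-I)/(uv)$ is nonincreasing in each argument, which gives the limit at $(0,0)$. The other corners are treated in the same way.

## 3 Methodology

### 3.1 Methods of proof

For Theorem 2.3.1 we restrict both sets to a growing cube $(0,z)^n$. The rate at which their intersection grows is an instance of the same problem in dimension $n-1$. The Loomis–Whitney inequality confines the sizes of the sections to a rectangle, and concavity reduces the induction step to its four vertices.

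For Theorems 2.4.1 and 2.4.2 we replace $C$ by a smaller copula under which the two returns are independent given a binary state. The covariance then passes through a single binomial variable.

We use the following published results.

1. **Harris (1960).** Two nondecreasing bounded functions of independent random variables have nonnegative covariance.
2. **Loomis and Whitney (1949).** For $A\subset\mathbb R^n$, the product of the measures of its $n$ projections on the coordinate hyperplanes is at least $|A|^{n-1}$.
3. **Kruskal–Katona theorem, in the form of Lovász (1979, Problem 13.31).** If a family has $\binom xr$ sets of size $r$, with $x\ge r$ real, its members have at least $\binom x{r-1}$ distinct subsets of size $r-1$.
4. **Efron and Stein (1981).** For a bounded function $f$ of independent $W_i$, we have $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid W_j,\ j\ne i)$.
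5. **Bourgain, Kahn, Kalai, Katznelson and Linial (1992).** There is an absolute $c_0>0$ with the following property. For every monotone $A\subset(0,1)^m$ there is a coordinate direction in which the line through a uniform point meets both $A$ and its complement in the cube with probability at least $c_0|A|(1-|A|)(\log m)/m$.

### 3.2 Test case

Hu and Leeuwenkamp illustrate the invariance of $\iota$ with lognormal margins of growing volatility. Reflecting one margin produces the worst case for aggregation. Let $Z$ be standard normal and put
$$X=e^{\sigma Z},\qquad Y=-e^{-\sigma Z}.$$
For one period, $\iota=\delta=1$ at all levels. For $n$ periods and large $\sigma$, the best period dominates $S$ and the worst period dominates $T$. The copula of $(S,T)$ tends to $K_n$. For $\beta\le\alpha$, therefore, $\iota^L_{\alpha,\beta}(T\mid S)$ tends to the floor, and for $n\ge2$ the measure $\delta^L_{\alpha,\beta}(T\mid S)$ tends to zero.

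Aggregation also creates risk asymmetry here. For $n=2$ and $\alpha=\beta=0.01$, the limits of $\iota^L(T\mid S)$ and $\iota^L(S\mid T)$ are $0.909$ and $0.994$.

## 4 Results

The table evaluates the floor from (2) for comonotonic five-minute returns. The levels and the 77-period day are those of Hu and Leeuwenkamp.

| $\alpha=\beta$ | 10 min ($n=2$) | 30 min ($n=6$) | 1 hour ($n=12$) | 1 day ($n=77$) |
|---|---|---|---|---|
| 0.01 | 0.909 | 0.540 | 0.321 | 0.058 |
| 0.05 | 0.815 | 0.408 | 0.228 | 0.039 |
| 0.10 | 0.753 | 0.344 | 0.186 | 0.031 |
| 0.50 | 0.515 | 0.166 | 0.082 | 0.013 |

The guarantee is stronger in the tail than at the median. It is substantial over half an hour and small over a day.

Next consider a Gaussian copula with correlation $\rho\in(0,1)$. It is concave in each argument. Also $\mathbb P(V\le v\mid U=u)$ tends to $1$ as $u\to0$ and to $0$ as $u\to1$. Thus $q_C(0+,v)=1/v$ and $q_C(1-,v)=1/(1-v)$, which gives
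$$\kappa_{00}=\kappa_{11}=\infty,\qquad \kappa_{01}=\kappa_{10}=1.$$
These are also the corner values of $M$. By Theorem 2.4.2,
$$\underline\iota_n(C;\alpha,\alpha)\sim\frac{\log\alpha\,\log(1-\alpha)}{\alpha\,n}$$
for every $\rho\in(0,1]$. To first order in $1/n$, a weak Gaussian correlation guarantees as much as perfect dependence.

## 5 Conclusion

A one-period copula with $\kappa(C)>0$ guarantees dependence of order $1/n$ after $n$ periods, and no copula guarantees a larger order at fixed levels. For comonotonic returns we have found the guarantee exactly. For the other copulas in Theorem 2.4.2 we have found it to first order, and their exact floors at finite $n$ remain open.

All results concern i.i.d. periods and the worst case over the margins. Even in this setting, carrying a large estimate of $\iota$ over to a much lower frequency requires information about the margins.

## 7 Appendix

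### 7.1 Proof of Theorem 2.3.1

In this subsection $m=n-1$.

**Lemma 7.1.1.** *Let $n\ge2$, $x,y\in(0,1)$ and $x^n+y^n=1$. Then $(x+y-1)^m(x^{-m}+y^{-m})\ge1$.*

*Proof.* Put $r=1/x-1$, $s=1/y-1$ and $d=rx^n+sy^n$. Then $x+y-1=xy(1-rs)$ and $x^m+y^m=1+d$.

Bernoulli's inequality gives $1=x^n(1+r)^n\ge x^n+nrx^n$, that is, $y^n\ge nrx^n$. Likewise $x^n\ge nsy^n$. Hence $nrs\le d\le1/n$. The expression in the lemma equals
$$(1-rs)^m(1+d)\ge\Big(1-\frac{md}n\Big)(1+d)=1+\frac dn(1-md)\ge1.\qquad∎$$

**Lemma 7.1.2.** *$K_n$ and $L_n$ are concave in each argument.*

*Proof.* For $n=1$ both equal $M$. For $n\ge2$ put $x=a^{1/n}$, $y=(1-b)^{1/n}$ and $w=(x+y-1)_+$. The function $K_n$ is continuously differentiable on $(0,1)^2$, with
$$\partial_1K_n(a,b)=1-(w/x)^m,\qquad \partial_2K_n(a,b)=(w/y)^m.\tag{4}$$
Since $w/x$ is nondecreasing in $x$ and $w/y$ is nondecreasing in $y$, $K_n$ is separately concave.

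The function $a\mapsto L_n(a,b)$ equals $K_n(b,a)$ for $a\le b$ and $K_n(a,b)$ for $a\ge b$. At $a=b$ its left derivative is $(w/y)^m$ and its right derivative is $1-(w/x)^m$, where $x^n+y^n=1$. By Lemma 7.1.1 the first is at least the second. Finally, $L_n(a,b)=L_n(b,a)$. ∎

**Lemma 7.1.3.** *Let $n\ge2$ and $0<\bar b\le\bar a<1$. Let $\Theta$ be the affine function tangent to $K_n$ at $(\bar a,\bar b)$. Then $L_m\ge\Theta$ on $[\bar a^{m/n},1]\times[\bar b^{m/n},1]$.*

*Proof.* Put
$$x=\bar a^{1/n},\quad \xi=\bar b^{1/n},\quad y=(1-\bar b)^{1/n},\quad \eta=(1-\xi^m)^{1/m},\quad w=x+y-1.$$
Since $\xi\le x$ and $\xi^n+y^n=1$, we have $w\ge\xi+y-1>0$ and $\eta\le y$. By (4),
$$a-\Theta(a,b)=w^m\Big(\frac a{x^m}+\frac{1-b}{y^m}-1\Big).\tag{5}$$
By Lemma 7.1.2 it suffices to show that $a-L_m(a,b)$ is at most (5) at the four vertices.

*The two vertices with $b=1$.* Here $a-L_m(a,1)=0$, and (5) is nonnegative because $a\ge x^m$.

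*The vertex $(x^m,\xi^m)$.* Here $a-L_m=(x+\eta-1)_+^m$, and (5) equals $(w\eta/y)^m$. The claim follows from
$$w\eta/y=\eta-(1-x)\eta/y\ge\eta-(1-x).$$

*The vertex $(1,\xi^m)$.* Here $a-L_m=\eta^m$, and (5) equals $\Gamma(x)$, where
$$\Gamma(t)=(t+y-1)^m\big(t^{-m}-1+(\eta/y)^m\big),\qquad \xi\le t\le1.$$
We have
$$\Gamma'(t)=m(t+y-1)^{m-1}\big((1-y)t^{-n}-1+(\eta/y)^m\big).$$
The last factor decreases in $t$, so $\Gamma$ takes its minimum at an endpoint. Now $\Gamma(1)=\eta^m$, and by Lemma 7.1.1
$$\Gamma(\xi)=\eta^m(\xi+y-1)^m(\xi^{-m}+y^{-m})\ge\eta^m.\qquad∎$$

*Proof of the theorem.* We use induction on $n$. For $n=1$ the sets are nested. Let $n\ge2$. For $E\in\{A,B,A\cap B\}$ and $0<z<1$ put
$$\bar p_E(z)=z^{-n}|E\cap(0,z)^n|,\qquad p_E(z)=z^{-m}\big|\{\mathbf x\in(0,z)^m:(\mathbf x,z)\in E\}\big|.$$
Splitting by the largest coordinate and using symmetry gives $z^n\bar p_E(z)=\int_0^znt^mp_E(t)\,dt$. Hence $\bar p_E$ is locally Lipschitz and
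$$z\bar p_E'=n(p_E-\bar p_E)\quad\text{a.e.}\tag{6}$$

After rescaling, the sections of $A$ and $B$ at $z$ are symmetric increasing subsets of $(0,1)^m$. The induction hypothesis gives
$$p_{A\cap B}\ge L_m(p_A,p_B).\tag{7}$$
Each coordinate projection of $A\cap(0,z)^n$ lies in a copy of the section at $z$, because $A$ is increasing and symmetric. The same holds for $B$. The Loomis–Whitney inequality therefore gives
$$p_A\ge\bar p_A^{\,m/n},\qquad p_B\ge\bar p_B^{\,m/n}.\tag{8}$$

Consider the locally Lipschitz function
$$\Delta(z)=z^n\big(\bar p_{A\cap B}(z)-L_n(\bar p_A(z),\bar p_B(z))\big).$$
On the set where $\bar p_A$ or $\bar p_B$ lies in $\{0,1\}$ we have $\Delta=0$, so $\Delta'=0$ a.e. there.

At almost every $z$ with $0<\bar p_B\le\bar p_A<1$, the chain rule and (6) give
$$\Delta'(z)=nz^m\big(p_{A\cap B}-\Theta(p_A,p_B)\big),$$
where $\Theta$ is tangent to $K_n$ at $(\bar p_A,\bar p_B)$. This includes the set $\{\bar p_A=\bar p_B\}$, on which $\bar p_A'=\bar p_B'$ a.e. By (7), (8) and Lemma 7.1.3, $\Delta'(z)\ge0$. The case $\bar p_A<\bar p_B$ follows by exchanging $A$ and $B$.

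Since $\Delta(0+)=0$, we obtain $\Delta(1-)\ge0$, which is the inequality.

For equality, take $A=\{\min x_i>s\}$ and $B=\{\max x_i>t\}$ with $|A|\ge|B|$. Then $|A|=(1-s)^n$, $|B|=1-t^n$ and $|A\setminus B|=(t-s)_+^n$. Thus $|A\cap B|=K_n(|A|,|B|)$. ∎

### 7.2 Proofs of Corollary 2.3.1 and Proposition 2.3.1

*Proof of the corollary.* The reflection $x_i\mapsto1-x_i$ extends Theorem 2.3.1 to decreasing sets. For $C=M$ we have $\mathbf U=\mathbf V$, so (1) gives $C_n\ge L_n$. At each point $L_n$ equals $K_n$ or its transpose, and both are limits of members of $\mathcal S_n(M)$ by Lemma 2.2.2.

Each of $L_n(\alpha,\cdot)$, $K_n(\alpha,\cdot)$ and $K_n(\cdot,\alpha)$ is continuous, concave and nondecreasing from $0$ to $\alpha$. Each therefore takes the value $\alpha\beta$ exactly once. So $C_n\ge L_n$ forces $\omega\le\omega_n$, and the roots converge to $\omega_n$ along the appropriate approximating sequence.

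Concavity also gives $L_n\ge I$, so $\omega_n\le\beta$. For $\beta\le\alpha$ the equation is thus $K_n(\alpha,\omega)=\alpha\beta$, whose solution is (2). ∎

*Proof of the proposition.* The sums are PQD, so $\delta^L\ge0$. Take the margins of Section 3.2, and let $z_p$ be the $p$-quantile of $\min_kZ_k$. Then
$$e^{-\sigma z_p}\le-\operatorname{VaR}_p(T)\le ne^{-\sigma z_p}.$$
As $\sigma\to\infty$, $\omega$ tends to the root $\omega^*$ of $K_n(\alpha,\cdot)=\alpha\beta$. For $n\ge2$, a small minimum and a large maximum occur together with positive probability. Hence $K_n(\alpha,v)<v$ for $v>0$, and so $\omega^*>\alpha\beta$.

Both $\operatorname{VaR}_\omega(T)$ and $\operatorname{VaR}_\beta(T)$ are therefore $o(|\operatorname{VaR}_{\alpha\beta}(T)|)$, and $\delta^L\to0$. ∎

### 7.3 Proof of Theorem 2.3.2

Write $S=F(\mathbf U)$ and $T=G(\mathbf U)$, absorbing the margins into $F$ and $G$. Let $\mathbf U'$ be an independent copy of $\mathbf U$. Kendall's tau is $\tau=\mathbb E[fg]$, where
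$$f=\operatorname{sgn}(F(\mathbf U)-F(\mathbf U')),\qquad g=\operatorname{sgn}(G(\mathbf U)-G(\mathbf U')).$$

Read the $2n$ pooled values in decreasing order. Step up for a value from $\mathbf U$ and down for a value from $\mathbf U'$. The result is a uniform random walk bridge, independent of the pooled values. Condition on these values and on the absolute value of the bridge. The signs $\varepsilon_1,\dots,\varepsilon_r$ of its excursions are then independent and uniform.

Within a positive excursion, the $j$-th largest value from $\mathbf U$ exceeds the $j$-th largest value from $\mathbf U'$, for every $j$. Changing a sign exchanges the two groups of values in that excursion. So $f$ and $g$ are nondecreasing functions of the signs. They are also odd, since changing all signs exchanges the samples.

By Harris's inequality, the conditional mean of $fg$ is nonnegative. If $r=1$ it equals $1$ almost surely, because ties have probability zero. Counting single excursions by the Catalan numbers gives
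$$\tau\ge\mathbb P(r=1)=\frac{\frac2n\binom{2n-2}{n-1}}{\binom{2n}n}=\frac1{2n-1}.$$

For the maximum and the minimum we have $f=\varepsilon_1$ and $g=\varepsilon_r$, so equality holds, in agreement with Schmitz (2004). Sharpness for sums follows from Lemma 2.2.2, since $\tau$ is continuous under pointwise convergence of copulas. ∎

### 7.4 Proof of Theorem 2.4.1

**Lemma 7.4.1.** *Let $\mathbf Z$ be uniform on $\{0,1\}^n$ and $N=\sum Z_i$. Let $f:\{0,1\}^n\to\{0,1\}$ be nondecreasing with mean $\mu$, and let $g$ be a nondecreasing real function. Then*
$$\operatorname{Cov}(f(\mathbf Z),g(N))\ge2\min(\mu,1-\mu)\operatorname{Cov}(N/n,g(N)).$$

*Proof.* Passing to $1-f(\mathbf 1-\mathbf z)$ and $-g(n-k)$ if necessary, we may assume $\mu\le1/2$. Put $f_k=\mathbb E[f\mid N=k]$. We claim that
$$f_{k+1}\ge\frac{k+1}k\min(f_k,k/n),\qquad 1\le k<n.\tag{9}$$

Assume $f_k>0$. Choose a subfamily of the $k$-sets on which $f=1$, of density $\min(f_k,k/n)$ among all $k$-sets. Their complements have size $r=n-k$, and there are $\binom xr$ of them for some $x\in[r,n-1]$. By the Kruskal–Katona theorem, $f=1$ on at least $\binom x{r-1}\ge\frac rk\binom xr$ sets of size $k+1$. Since $\binom n{r-1}=\frac r{k+1}\binom nr$, this proves (9).

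Let $e_k=f_k-2\mu k/n$. Then $e_0=0$ and $\mathbb Ee_N=0$. By (9), $e_k\ge0$ implies $e_{k+1}\ge0$ for $k\ge1$. So there is $k_0$ with $e_k\le0$ for $k<k_0$ and $e_k\ge0$ for $k\ge k_0$. Therefore
$$\operatorname{Cov}(e_N,g(N))=\mathbb E\big[e_N(g(N)-g(k_0))\big]\ge0.\qquad∎$$

*Proof of the theorem.* Let $A,B$ be symmetric increasing sets of measures $a,b$. By Lemma 2.2.1 we may replace $C$ by the FGM copula with parameter $\kappa$.

We realize this copula as follows. Let $\mathbf U,\mathbf U'$ be independent uniform samples and $Z_i=\mathbf 1\{U_i>U_i'\}$. Then
$$\mathbb P(U_i\le u\mid Z_i)=u-(2Z_i-1)u(1-u).$$
Given $(\mathbf U,\mathbf U')$, draw the $V_i$ independently with distribution functions $v-\kappa(2Z_i-1)v(1-v)$. The pairs $(U_i,V_i)$ are i.i.d. with the required copula. Moreover, $\mathbb P(\mathbf V\in B\mid\mathbf U,\mathbf U')=g(N)$ with $g$ nondecreasing.

Condition on the unordered pairs $\{U_i,U_i'\}$, which are independent of $\mathbf Z$. Then $\mathbf 1_A(\mathbf U)=f(\mathbf Z)$ and $\mathbf 1_A(\mathbf U')=f(\mathbf 1-\mathbf Z)$ with $f$ nondecreasing. Its conditional mean $\mu$ satisfies
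$$\mathbb E\min(\mu,1-\mu)\ge\mathbb P(\mathbf U\in A,\ \mathbf U'\notin A)=a(1-a).$$
Lemma 7.4.1 and the symmetry of $B$ now give
$$\operatorname{Cov}(\mathbf 1_A(\mathbf U),\mathbf 1_B(\mathbf V))\ge2a(1-a)\operatorname{Cov}(Z_1,\mathbf 1_B(\mathbf V)).$$

Given $V_2,\dots,V_n$, the event $\{\mathbf V\in B\}$ is almost surely of the form $\{V_1>\theta\}$. By the Efron–Stein inequality and symmetry,
$$\operatorname{Cov}(Z_1,\mathbf 1_B(\mathbf V))=\frac\kappa2\,\mathbb E[\theta(1-\theta)]\ge\frac\kappa{2n}\,b(1-b).$$
This proves $\kappa(C_n)\ge\kappa/n$.

For an FGM copula,
$$C_n^{11}(u,v)=uv\big(1+\kappa(1-u^{1/n})(1-v^{1/n})\big)^n.$$
Its ratio $q$ tends to $\kappa/n$ at $(1,1)$, so Lemma 2.2.2 gives sharpness.

Finally, $C_n(\alpha,\omega)=\alpha\beta$ and $\omega\le\beta$ imply $\beta\ge\omega\big(1+\frac\kappa n(1-\alpha)(1-\beta)\big)$. This yields the bound on $\iota$. ∎

### 7.5 Proof of Theorem 2.4.2

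For $u\in(0,1)$ define the concave function
$$J_u(x)=\min\Big(\frac{\phi_0(x)}{\phi_0(u)},\frac{\phi_1(x)}{\phi_1(u)}\Big),\qquad 0\le x\le1.$$
It satisfies $J_u(u)=1$. The ratio $J_u(x)/(x(1-x))$ is bounded and tends to $1/\phi_i(u)$ as $x\to i\in\{0,1\}$.

A nonincreasing $f:(0,1)\to[0,1]$ equals $x\mapsto\nu_f((x,1])$ a.e., for a unique probability measure $\nu_f$ on $[0,1]$. The map $f\mapsto\nu_f$ commutes with mixtures. The next lemma and its extreme point proof follow the approach of Bobkov (1997).

**Lemma 7.5.1.** *Let $J=J_u$. Let $W_1,\dots,W_n$ be independent, with distribution functions $H^{(i)}$ that are homeomorphisms of $[0,1]$. Let $f:(0,1)^n\to[0,1]$ be nonincreasing, and put $f_i(x)=\mathbb E[f(\mathbf W)\mid W_i=x]$. Then*
$$J(\mathbb Ef)\le\mathbb EJ(f)+\sum_{i=1}^n\int J\circ H^{(i)}\,d\nu_{f_i}.$$

*Proof.* Let $n=1$. After a change of variable, $W_1$ is uniform. We must show that $J$ of the mean of $\nu$ is at most
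$$\int_0^1J\big(\nu((x,1])\big)\,dx+\int J\,d\nu .$$
This functional is concave and weakly continuous in $\nu$. Every finitely supported law is a mixture of laws with the same mean and at most two atoms. So we may assume that $\nu$ has masses $1-c$ and $c$ at points $x\le x'$. The functional then equals
$$(x'-x)J(c)+(1-c)J(x)+cJ(x').$$

For fixed $c$ and fixed mean this is concave in $(x,x')$. It therefore suffices to treat $x=x'$, $x=0$ and $x'=1$. The first case is an equality.

The second case reads $J(cx')\le x'J(c)+cJ(x')$. This holds with equality for $\phi_1$ in place of $J$. It holds for $J$ because $J/\phi_1$ is nondecreasing. Indeed,
$$\frac{\phi_0(t)}{\phi_1(t)}=\frac{-\log(1-t)}t\cdot\frac{1-t}{-\log t}$$
is a product of positive increasing functions. The third case is the second applied to $J_u(1-\cdot)=J_{1-u}$.

For general $n$, apply the case $n=1$ to $\mathbb E[f\mid W_1,\dots,W_i]$ as a function of $W_i$. Then take expectations and sum over $i$. ∎

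*Proof of the theorem.*

**Step 1: the upper bound in (3).** Let the corner $(i,j)$ attain $\Lambda(u,v)$. Put $a=u_n$ if $i=1$ and $a=1-u_n$ if $i=0$. Define $b$ from $v_n$ and $j$ in the same way. Independence of the periods gives
$$C_n^{ij}(u_n,v_n)-u_nv_n=\pm ab\Big[\big(1\pm q_C(x,y)(1-a^{1/n})(1-b^{1/n})\big)^n-1\Big].$$
Here $|x-i|=1-a^{1/n}$ and $|y-j|=1-b^{1/n}$. Both signs are $+$ if $i=j$ and $-$ otherwise. Multiplied by $n$, the expression tends to $\Lambda(u,v)$. Lemma 2.2.2 transfers this bound to sums.

**Step 2: a smaller copula.** Fix $0<\lambda<\Lambda(u,v)$. For $0<\eta<1$ put $\psi=\min(J_u,\eta)$ and $\chi=\min(J_v,\eta)$. We claim that for small $\eta$,
$$C(x,y)\ge xy+\lambda\psi(x)\chi(y)\quad\text{for all }x,y.\tag{10}$$
On four small corner squares this holds even with $J_u,J_v$ in place of $\psi,\chi$, because $\lambda<\kappa_{ij}\phi_i(u)\phi_j(v)$. Outside them, one of $x,y$ stays away from $0$ and $1$. There $\psi(x)\chi(y)/(xy(1-x)(1-y))=O(\eta)$ uniformly, while $q_C\ge\kappa(C)>0$. Fix such an $\eta$.

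Put
$$s=\phi_0(u)+\phi_1(u),\qquad p=\phi_0(u)/s,\qquad t=\frac{\lambda}{sp(1-p)}.$$
Then $sp=\phi_0(u)$ and $s(1-p)=\phi_1(u)$. Since $\kappa_{01},\kappa_{10}\le1$, we also have $tp\le\phi_0(v)$ and $t(1-p)\le\phi_1(v)$.

Almost everywhere $-1/\phi_1(u)<\psi'<1/\phi_0(u)$, and likewise for $\chi$ with $v$. So for $z\in\{0,1\}$ the functions
$$H_z(x)=x+s(z-p)\psi(x),\qquad \tilde H_z(y)=y+t(z-p)\chi(y)$$
are increasing homeomorphisms of $[0,1]$.

Let the $Z_i$ be i.i.d. Bernoulli($p$). Given them, draw all $U_i\sim H_{Z_i}$ and $V_i\sim\tilde H_{Z_i}$ independently. The joint distribution function of $(U_i,V_i)$ is the right side of (10).

Let $A,B$ be symmetric decreasing sets of measures $u_n,v_n$. Put $N=\sum Z_i$ and
$$h(k)=\mathbb P(\mathbf U\in A\mid N=k),\qquad \tilde h(k)=\mathbb P(\mathbf V\in B\mid N=k).$$
By Lemma 2.2.1 it suffices to show, for every sequence of such sets, that
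$$\liminf_n n\operatorname{Cov}(h(N),\tilde h(N))\ge\lambda.\tag{11}$$

**Step 3: the slope of $h$.** Write $J=J_u$. Draw $n-1$ independent coordinates, $k$ from $H_1$ and the rest from $H_0$. Let $\theta_k\in[0,1]$ be the threshold below which the remaining coordinate puts the point in $A$. Then
$$h(k+1)-h(k)=s\,\mathbb E\psi(\theta_k)\ge0.\tag{12}$$

Let $D=\{J>\eta\}=(\ell,r)$. Both $H_0$ and $H_1$ have density $1$ on $D$. Let $\psi_z$ equal $J\circ H_z$ outside $D$ and be affine on $[\ell,r]$. It is bounded away from zero on $[\ell,r]$. Since $pH_1+(1-p)H_0$ is the identity, concavity of $J$ gives
$$p\psi_1+(1-p)\psi_0\le\psi.\tag{13}$$

Condition on a vector $\mathbf Z$ with $N=k$, where $0<k<n$. Let $f$ be obtained from $\mathbf 1_A$ by averaging uniformly over $D$ in every coordinate that lies in $D$. Then $f$ is nonincreasing and has mean $h(k)$.

In one coordinate, this averaging leaves a threshold $\theta\notin D$ unchanged. It replaces a threshold $\theta\in D$ by the law on $\{\ell,r\}$ with mean $\theta$. Lemma 7.5.1 therefore gives
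$$J(h(k))\le\mathbb EJ(f)+E_k,\qquad E_k=k\,\mathbb E\psi_1(\theta_{k-1})+(n-k)\,\mathbb E\psi_0(\theta_k).\tag{14}$$

To bound $\mathbb EJ(f)$, condition further on which coordinates lie in $D$ and on the values of the others. The number $n'$ of coordinates in $D$ is Binomial$(n,|D|)$. Conditionally, $A$ is a symmetric decreasing event of $n'$ uniform variables on $D$, and it has probability $f$.

A coordinate line in $D^{n'}$ can meet both $A$ and its complement only if the threshold of that coordinate lies in $[\ell,r]$. By the theorem of Bourgain et al. and symmetry, the conditional expected number of such thresholds is at least $c_0f(1-f)\log n'$. Without the further conditioning, this expected number is at most a constant times $E_k$. Since $J(x)=O(x(1-x))$ and $\mathbb P(n'<n|D|/2)\to0$, we obtain
$$\mathbb EJ(f)=o(1)\,(1+E_k)$$
uniformly in $k$ and $A$. As $J$ is bounded, (14) yields $E_k\ge J(h(k))-o(1)$.

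Fix $R>0$ and put $k_\pm=\lfloor np\pm R\sqrt n\rfloor$. For $k_-\le k<k'\le k_+$, (12) and (13) give
$$\sum_{k<j<k'}E_j\le\sum_{j=k}^{k'-1}\mathbb E\big[(j+1)\psi_1(\theta_j)+(n-j)\psi_0(\theta_j)\big]\le(1+o(1))\frac ns\big(h(k')-h(k)\big).$$

Given $\epsilon\in(0,1)$, choose $d>0$ with $J>1-\epsilon/2$ on $[u-3d,u+3d]$. For large $n$, whenever $k_-\le k<k'\le k_+$ and $h(k),h(k')$ both lie in this interval,
$$h(k')-h(k)\ge(1-\epsilon)\frac sn(k'-k-1).\tag{15}$$
After decreasing $d$ if necessary, the same holds for $\tilde h$, with $v,t$ in place of $u,s$.

**Step 4: the covariance.** In proving (11) we may pass to a subsequence along which the covariance is $O(1/n)$. For an independent copy $N'$ of $N$,
$$\operatorname{Cov}(h(N),\tilde h(N))=\tfrac12\mathbb E\big[(h(N)-h(N'))(\tilde h(N)-\tilde h(N'))\big],\tag{16}$$
and the integrand is nonnegative.

Take $R$ so large that $\mathbb P(N\notin[k_-,k_+])<d$ for large $n$. Since $\mathbb Eh(N)=u_n\to u$, eventually $h(k_-)\le u+2d$ and $h(k_+)\ge u-2d$.

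Put $\Omega=h(k_+)-h(k_-)$, and define $\tilde\Omega$ likewise. Either $\Omega\ge d$, or (15) applies to $k_-$ and $k_+$. The same is true of $\tilde\Omega$. So both are at least a positive constant times $n^{-1/2}$.

On the other hand, (16) is at least $\mathbb P(N\le k_-)\,\mathbb P(N\ge k_+)\,\Omega\tilde\Omega$, and both probabilities have positive limits. Hence $\Omega\tilde\Omega=O(1/n)$, and so $\Omega,\tilde\Omega\to0$. It follows that (15) and its counterpart eventually apply throughout $[k_-,k_+]$. By (16),
$$n\operatorname{Cov}(h(N),\tilde h(N))\ge\frac{(1-\epsilon)^2st}{2n}\,\mathbb E\big[(|N-N'|-1)_+^2;\ N,N'\in[k_-,k_+]\big].$$

Let $n\to\infty$ using the central limit theorem, then $R\to\infty$, and then $\epsilon\to0$. The right side tends to $st\,p(1-p)=\lambda$. This proves (11). Letting $\lambda\uparrow\Lambda(u,v)$ completes the proof of (3).

**Step 5: the floor of $\iota$.** Apply (3) at $(\alpha,\beta-c/n)$ for a fixed $c>0$:
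$$\inf_{C_n} C_n(\alpha,\beta-c/n)=\alpha\beta+\frac{\Lambda(\alpha,\beta)-\alpha c+o(1)}n .$$
If $c<\Lambda(\alpha,\beta)/\alpha$, then for large $n$ every $C_n\in\mathcal S_n(C)$ has $\omega<\beta-c/n$. If $c>\Lambda(\alpha,\beta)/\alpha$, then for large $n$ some $C_n\in\mathcal S_n(C)$ has $\omega>\beta-c/n$. Hence $n\inf(\beta-\omega)\to\Lambda(\alpha,\beta)/\alpha$. Dividing by $\beta(1-\alpha)$ gives the stated limit. ∎
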